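# The Optimal Rate of Forward-Backward-Forward Splitting with $m$ Constant Inertial Terms for Sectorial Monotone Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much speed inertial and correction terms with constant coefficients can add to the forward-backward-forward algorithm for $0\in(A+B)x$ in a real Hilbert space. Here $A$ is maximal monotone, $B$ is monotone and $L$-Lipschitz, and $A+B-\mu I$ is sectorial with angle $\theta\in(0,\pi/2)$. Every $n$-cyclically monotone operator with $n\ge3$ is sectorial with $\theta=\pi/n$. For $m$ inertial terms, $m+1$ correction terms and a constant stepsize at most $1/L$, we find the best worst-case asymptotic number of iterations per digit of accuracy. The formula holds for all $m\ge1$ and all $\kappa=L/\mu>1$, up to a factor depending only on $\theta$. When $m\log m\le\frac12\log\kappa$, this number has order $\kappa\tan^{2m}(\theta/2)$. The best order, $\kappa^{\pi/(2\pi-2\theta)}$, is first reached when $m$ is about $\log\kappa\,\log\log\kappa/(2\pi(\pi-\theta))$. Explicit coefficients attain these rates globally on nonlinear problems.

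**Keywords** Forward-backward-forward algorithm · Multi-step inertia · Correction terms · Sectorial operators · Cyclic monotonicity · Lower bounds

**Mathematics Subject Classification** 47H05 · 65K15 · 90C60 · 41A20

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $A:H\rightrightarrows H$ is maximal monotone, and $B:H\to H$ is monotone and $L$-Lipschitz. We study the inclusion

$$\text{find } x\in H \text{ such that } 0\in(A+B)x, \tag{1}$$

which covers convex minimization, variational inequalities and saddle point problems. Tseng (2000) solved (1) by iterating the forward-backward-forward step

$$y_k=(I+\lambda A)^{-1}(z_k-\lambda Bz_k),\qquad x_{k+1}=y_k-\lambda(By_k-Bz_k) \tag{2}$$

with $z_k=x_k$. If $A+B$ is $\mu$-strongly monotone, a suitable stepsize gives one digit of accuracy in $O(\kappa)$ iterations, where $\kappa=L/\mu$.

Much later work seeks more speed from a better choice of $z_k$. Inertial terms go back to Polyak (1964), and Boţ et al. (2023) analyzed them for (2). Kim (2021) and Maingé (2021) accelerated the proximal point algorithm by combining inertia with a correction term. Recently, Ogwo et al. (2025) combined a relaxed, self-adaptive form of (2) with

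$$z_k=x_k+\alpha_k(x_k-x_{k-1})+\delta(1+\alpha_k)(z_{k-1}-x_k)-\alpha_k\delta(z_{k-2}-x_{k-1}). \tag{3}$$

They proved weak and linear convergence, but their evidence for a gain in speed is numerical. Other authors add further inertial terms, following Polyak's suggestion that longer memory should help; see Peng et al. (2026).

The value of memory is understood at two extremes. For strongly convex minimization, one inertial term already gives the optimal order $\sqrt\kappa$ (Nesterov 2004). For general strongly monotone operators, no amount of memory improves the order $\kappa$ (see Azizian et al. 2020). Between these extremes there is a linear theory. Niethammer and Varga (1983) studied stationary multi-step methods, and Eiermann and Niethammer (1983) described the best rate with unlimited memory. Azizian et al. (2020) derived local rates for nonlinear games from this theory. These results do not say what $m$ inertial terms can achieve globally on a nonlinear inclusion, or how many terms are needed.

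We answer both questions for constant coefficients, assuming that $A+B-\mu I$ is $\theta$-sectorial with $0<\theta<\pi/2$. These classes lie between subdifferentials ($\theta=0$) and arbitrary monotone operators ($\theta=\pi/2$). Let $\varrho_m(\kappa,\theta)$ be the best worst-case linear convergence factor of (2) with $m$ inertial terms, $m+1$ correction terms and a constant $\lambda\le1/L$. Our main result is

$$\frac{\cos\theta}{2800\,T}\ \le\ 1-\varrho_m(\kappa,\theta)\ \le\ \frac{32\cot^6(\theta/2)}{T\sin\theta}\qquad(m\ge1,\ \kappa>1). \tag{4}$$

Here

$$T=e^{m\ell},\qquad\text{where }\ell>0\text{ solves}\quad \ell+D(\ell)=\frac{\log\kappa}{m}, \tag{5}$$

and $D(\ell)\in(0,\ell)$ is defined by

$$\sum_{j\in\mathbb Z}\int_{j\ell-D(\ell)/2}^{j\ell+D(\ell)/2}\frac{dt}{\cosh t}=\pi-2\theta. \tag{6}$$

Thus $T$ is the asymptotic number of iterations per digit, up to a factor depending only on $\theta$. With $p=2-2\theta/\pi$, there are three regimes.

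- If $m\log m\le\frac12\log\kappa$, then $T$ has order $\kappa\tan^{2m}(\theta/2)$. For $3$-cyclically monotone operators this is $\kappa/3^m$. Additional terms keep helping, but no fixed number of them changes the order in $\kappa$.
- Lowering the exponent of $\kappa$ requires $m$ to be at least proportional to $\log\kappa$, and this is enough.
- The best order is $\kappa^{1/p}$, as the linear theory predicts. It is reached exactly when $m\ge\log\kappa\,(\log\log\kappa-O(1))/(p\pi^2)$.

The proofs draw on several earlier ideas. The convergence proof uses multipliers in the sense of Zames and Falb (1968), as applied to convergence rates by Boczar et al. (2015) and Lessard et al. (2016). Since no potential is available, we build the multiplier from a boundary value problem of the type known for Hall plates (Wick 1954). Our coefficients use the geometric pole-zero pattern of Oustaloup et al. (2000). The lower bound starts from the characteristic equation, as in Arjevani et al. (2016) and Ugrinovskii et al. (2023). It leads to an extremal problem for rational functions of given degree, which we solve by adapting a shift argument from the theory of $n$-widths (Pinkus 1985, Chapter V; Osipenko 1995).

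Section 2 collects definitions and lemmas. Section 3 describes the algorithm and its coefficients. Section 4 proves (4) and derives the three regimes. Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

Fix $\theta\in(0,\pi/2)$, and let $\Sigma_\theta=\{s\in\mathbb C:|\operatorname{Im}s|\le\tan\theta\operatorname{Re}s\}$. Recall that Lipschitz maps from open subsets of $\mathbb R^2$ into a Hilbert space are differentiable almost everywhere.

**Definition 2.1** A monotone operator $S:H\rightrightarrows H$ is called

(i) *$n$-cyclically monotone* if $\sum_{j=1}^n\langle v_j,u_j-u_{j+1}\rangle\ge0$ whenever $v_j\in Su_j$ and $u_{n+1}=u_1$;

(ii) *$\theta$-sectorial* if every Lipschitz map $(u,v)$ from an open subset of $\mathbb R^2$ into the graph of $S$ satisfies, almost everywhere,

$$|\langle\partial_1v,\partial_2u\rangle-\langle\partial_2v,\partial_1u\rangle|\le\tan\theta\,\big(\langle\partial_1v,\partial_1u\rangle+\langle\partial_2v,\partial_2u\rangle\big). \tag{7}$$

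For a $C^1$ operator, (ii) says that every Jacobian has its numerical range in $\Sigma_\theta$. The next lemma is due to Asplund (1970) in the linear case.

**Lemma 2.2** *Let $n\ge3$. Every $n$-cyclically monotone operator is $\pi/n$-sectorial. On $\mathbb R^2=\mathbb C$, multiplication by $s\in\Sigma_\theta$ is $\theta$-sectorial, and it is $n$-cyclically monotone if $\theta=\pi/n$.*

*Proof* Apply (i) to the values of $(u,v)$ at the vertices of a small regular $n$-gon centred at a point of differentiability, in both orientations. The second-order terms give (7) with the constant $(1-\cos\frac{2\pi}n)/\sin\frac{2\pi}n=\tan\frac\pi n$.

For multiplication by $s$, inequality (7) is immediate. The discrete Fourier transform turns the cyclic sum into a nonnegative combination of the numbers $\operatorname{Re}\big(s(1-e^{2\pi ij/n})\big)$. These are nonnegative for $s\in\Sigma_{\pi/n}$. □

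We now study the function $D$ in (6). Put

$$\varphi(t)=\frac1{\pi\cosh t},\qquad \Psi(x)=\arctan\Big(\cot\theta\,\frac{1-x^2}{1+x^2}\Big),\qquad D_\infty=2\log\cot\frac\theta2,$$

and let $\Omega_\ell$ be the union of the intervals in (6). The Fourier transform of $\varphi$ is $1/\cosh(\pi\xi/2)$. By Poisson's formula, a bounded harmonic function in the strip $|\operatorname{Im}t|<\pi/2$ with boundary values $h$ on both edges equals $\varphi*h$ on $\mathbb R$.

For $P>0$, an even $q\ge2$ and real $t_1,\dots,t_q$, consider

$$G(t)=\prod_{j=1}^q\prod_{k\in\mathbb Z}\Big(\pm\tanh\frac{t-t_j-kP}2\Big), \tag{8}$$

with the minus sign exactly when $k>0$. This function is $P$-periodic, real on $\mathbb R$, and holomorphic with $|G|<1$ in the strip. On the upper edge $|G|=1$, and $\arg G$ decreases strictly, by $q\pi$ per period. When $t_j=j\ell$ and $P=q\ell$, we write $G_\ell$. This function is odd, and $G_\ell(t+\ell)=-G_\ell(t)$.

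**Lemma 2.3** *The following statements hold.*

(i) *$\Psi\circ G_\ell=\frac\pi2\,\varphi*1_{\Omega_\ell}$ on $\mathbb R$. In particular, $\varphi*1_{\Omega_\ell}\le p-1$ and $D(\ell)<(p-1)\ell$.*

(ii) *$D$ is continuous and increasing, and $0\le D_\infty-D(\ell)\le C_\theta e^{-\ell}$.*

(iii) *$p-1-D(\ell)/\ell\sim\frac4\pi\sin(2\theta)\,e^{-\pi^2/\ell}$ as $\ell\to0$.*

*Proof* (i) In the unit disc, $0<\operatorname{Re}\Psi<\pi/2$. On the circle, $\operatorname{Re}\Psi(x)$ equals $\pi/2$ when $x^2$ lies in a certain arc centred at $-1$, and equals $0$ when $x^2$ lies outside its closure.

Along the upper edge, $G_\ell^2$ winds monotonically, once per length $\ell$. As $G_\ell$ is real and odd, $G_\ell(i\pi/2)^2=-1$, and the values of $G_\ell^2$ at $\pm t+i\pi/2$ are conjugate. So on both edges, $\operatorname{Re}\Psi\circ G_\ell$ is $\pi/2$ times the indicator of a union of intervals of equal length centred at the points $j\ell$.

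Poisson's formula at $t=0$, where $\Psi(0)=\pi/2-\theta$, shows that this length is $D(\ell)$. This proves the identity. Since $\Psi(x)<\Psi(0)$ for $0<|x|<1$, the first inequality follows, and averaging over a period gives the second.

(ii) The sum in (6) is continuous, strictly increasing in the length of the intervals, and decreasing in $\ell$. Hence $D$ is continuous and increasing. Also $\int_{-D_\infty/2}^{D_\infty/2}dt/\cosh t=\pi-2\theta$. Therefore $D\le D_\infty$, and

$$\int_{D(\ell)/2}^{D_\infty/2}\frac{dt}{\cosh t}\le\int_{\ell-D_\infty/2}^\infty\frac{dt}{\cosh t}\le2e^{D_\infty/2-\ell}.$$

(iii) With $x=D(\ell)/\ell$, the Fourier series of $1_{\Omega_\ell}$ turns (6) into

$$p-1=x+\frac2\pi\sum_{j\ge1}\frac{\sin(\pi jx)}{j\cosh(\pi^2j/\ell)}.$$

Thus $x\to p-1$ as $\ell\to0$, and the first term of the series dominates. □

For a real periodic function $h$, let $\operatorname{sc}(h)$ be its number of sign changes per period, counted cyclically and ignoring zeros. The following variation diminishing property is classical.

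**Lemma 2.4** *Let $h$ be a periodic continuous function or step function, and let $f=\varphi*h$. Then $\operatorname{sc}(f)\le\operatorname{sc}(h)$ and $\operatorname{sc}(f+f')\le\operatorname{sc}(h)$.*

*Proof* For real $a\ne0$ and periodic absolutely continuous $g$, Rolle's argument applied to $e^{at}g(t)$ gives $\operatorname{sc}(g)\le\operatorname{sc}(g+g'/a)$. So the Fourier multiplier $(1+i\xi/a)^{-1}$ does not increase $\operatorname{sc}$. Since

$$\cosh\frac{\pi\xi}2=\prod_{j\ge0}\Big(1+\frac{i\xi}{2j+1}\Big)\Big(1-\frac{i\xi}{2j+1}\Big),$$

the continuous functions $f$ and $f+f'$ are $L^2$ limits of finite products of such multipliers applied to $h$. Passing to an almost everywhere convergent subsequence proves both bounds. □

Finally, a real series $F(\zeta)=\sum F_j\zeta^j$ acts on $H$-valued sequences by $(Fy)_k=\sum_jF_jy_{k-j}$. Its adjoint $F^*$ has symbol $\overline{F}$ on $|\zeta|=1$. A power series is *causal*: $(Fy)_k$ depends only on the $y_j$ with $j\le k$. We write $F_\rho(\zeta)=F(\rho\zeta)$. Sequences indexed by $k\ge0$ are extended by zero and identified with their generating series.

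## 3 Proposed Algorithm

We work under the following conditions.

**Assumption 3.1** Let $0<\mu<L$, $\kappa=L/\mu$ and $0<\theta<\pi/2$.

(i) $A$ is maximal monotone, and $B$ is monotone and $L$-Lipschitz.

(ii) $A+B-\mu I$ is monotone and $\theta$-sectorial.

Then $A+B$ is maximal monotone and strongly monotone, so (1) has a unique solution $z^*$. By Minty's theorem, $A+B-\mu I$ is also maximal monotone.

**Algorithm 3.2** *Forward-backward-forward algorithm with $m$ inertial terms*

**Step 1:** Choose $m\ge1$, $\lambda\in(0,1/L]$ and real numbers $\alpha_1,\dots,\alpha_m,\delta_1,\dots,\delta_{m+1}$. Take starting points $x_0,\dots,x_{-m},z_{-1},\dots,z_{-m-1}\in H$, and set $k=0$.

**Step 2:** Compute

$$\begin{cases}
z_k=x_k+\sum_{j=1}^m\alpha_j(x_{k+1-j}-x_{k-j})+\sum_{j=1}^{m+1}\delta_j(z_{k-j}-x_{k+1-j}),\\
y_k=(I+\lambda A)^{-1}(z_k-\lambda Bz_k),\\
x_{k+1}=y_k-\lambda(By_k-Bz_k).
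\end{cases}$$

**Step 3:** Increase $k$ by one and repeat Step 2.

The *worst-case factor* of a choice of parameters is the supremum of $\limsup_k\|z_k-z^*\|^{1/k}$ over all $H,A,B$ satisfying Assumption 3.1 and all starting points. We define $\varrho_m(\kappa,\theta)$ as the infimum of this factor over all parameters, which may depend on $L,\mu,\theta$ and $m$.

**Remark 3.3** Zero coefficients give Tseng's method. Consider the algorithm of Ogwo et al. (2025) with constant stepsize, inertia $\alpha$ and relaxation $\bar\rho$. Its sequence $z_k$ is that of Algorithm 3.2 with $m=1$, $\alpha_1=\alpha$, $\delta_1=\delta'(1+\alpha)$ and $\delta_2=-\alpha\delta'$, where $\delta'=1-(1-\delta)\bar\rho$.

Put $x_k^+=x_{k+1}$, $r_k=z_k-x_{k+1}$, and

$$a(\zeta)=(1-\zeta)\Big(1-\sum_{j=1}^m\alpha_j\zeta^j\Big),\qquad c(\zeta)=1-\sum_{j=1}^{m+1}\delta_j\zeta^j.$$

With the starting points included, the first line of Step 2 reads

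$$(ax^+)_k+(cr)_k=0,\qquad k\ge0. \tag{9}$$

Choosing the coefficients therefore amounts to choosing real polynomials $a,c$ of degree at most $m+1$ with $a(0)=c(0)=1$ and $a(1)=0$.

**Choice of parameters.** Take $\ell$ and $T$ from (5), and set

$$\sigma=\frac{\cos\theta}{200},\qquad\lambda=\frac\sigma L,\qquad s_j^\pm=e^{-(j-1/2)\ell\pm D(\ell)/2},\qquad Q(\xi)=\prod_{j=1}^m\frac{\xi+s_j^+}{\xi+s_j^-}, \tag{10}$$

$$K(\zeta)=\eta\,\frac{1+Q(1-\zeta)}{1-\zeta},\qquad\eta=\frac1{(1+\lambda\mu)(1+Q(1))}. \tag{11}$$

The Taylor coefficients of $K$ are positive, $K(0)=1/(1+\lambda\mu)$, and $K(\zeta)\to\infty$ as $\zeta\uparrow1$. So there is a unique $\rho\in(0,1)$ with $\lambda\mu K(\rho^2)=1$. Let $d$ be the multiple of $(1-\rho^2\zeta)\prod_j(1+s_j^--\rho^2\zeta)$ with $d(0)=1+\lambda\mu$, and define

$$c(\zeta)=d(\zeta)K(\rho^2\zeta),\qquad a=d-\lambda\mu c. \tag{12}$$

These polynomials satisfy the requirements above.

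**Remark 3.4** Here $c$ has degree $m$, so only $m$ correction terms are used. We have not optimized the numerical constants.

## 4 Convergence results

We first prove the left inequality in (4), and then the right one.

### 4.1 Linear convergence

For a subdifferential, cyclic monotonicity gives $\sum_k\langle v_k,y_k-y_{k-1}\rangle\ge0$ along every closed chain in the graph. The next lemma is a substitute for sectorial operators. The symbol $1-\zeta$ has to be rotated, but by an angle of at most $\theta$. Given $\rho\in(0,1)$, we write $\hat y_k=\rho^{-k}y_k$, and likewise for other sequences.

**Lemma 4.1** *There are real power series $U,V$, holomorphic and without zeros in the unit disc, such that $UV=1-\zeta$ and $|\arg V|\le\theta/2$ there, with the following property. Let $S$ be maximal monotone and $\theta$-sectorial, with $0\in S0$. If $v_k\in Sy_k$ for $0\le k\le N$, then*

$$\sum_{k=0}^N\big\langle(V_\rho\hat v)_k,(U_\rho\hat y)_k\big\rangle\ge0\qquad\text{for every }\rho\in(0,1). \tag{13}$$

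*Proof* The Yosida approximation of $S$ has graph $\{(y+\varepsilon v,v):v\in Sy\}$. It is everywhere defined, Lipschitz and, by (7), $\theta$-sectorial. The finite sum (13) is continuous as $\varepsilon\to0$. We may therefore assume that $S:H\to H$ is Lipschitz.

**Step I: an inequality for closed curves.** Let $\Lambda$ be the Fourier multiplier with symbol

$$i\xi\cos\theta+|\xi|\sin\theta=i\xi\,e^{-i\theta\operatorname{sgn}\xi}.$$

Let $u$ be a periodic absolutely continuous curve in a finite-dimensional subspace of $H$, with $\Lambda u\in L^1$. We claim that, over a period,

$$\int\langle Su,\Lambda u\rangle\,dt\ge0. \tag{14}$$

Extend $u$ to a bounded harmonic function of $(t,\tau)$, $\tau>0$, and put $v=Su$. The gradient of $u$ decays exponentially in $\tau$. Integration by parts over one period of $\{\tau>\tau_0\}$ gives

$$\iint\big(\langle v_t,u_t\rangle+\langle v_\tau,u_\tau\rangle\big)=-\int_{\tau=\tau_0}\langle v,u_\tau\rangle\,dt,$$

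$$\iint\big(\langle v_t,u_\tau\rangle-\langle v_\tau,u_t\rangle\big)=\int_{\tau=\tau_0}\langle v,u_t\rangle\,dt.$$

By (7), $\int_{\tau=\tau_0}\langle v,\cos\theta\,u_t-\sin\theta\,u_\tau\rangle\,dt\ge0$. As $\tau_0\to0$, the first factor converges uniformly. The second is the Poisson integral of $\Lambda u$, so it converges in $L^1$. This proves (14).

**Step II: from curves to sequences.** We construct curves that are constant on each interval $I_k=(2\pi k,2\pi k+\pi)$ and satisfy $\Lambda u=0$ between these intervals. For such curves, (14) involves only the constant values.

Put $\gamma=\theta/\pi$ and $h(t)=(1-e^{it})^{\gamma-1}(1+e^{it})^{-\gamma}$, with principal branches. Then $h$ is integrable and has only nonnegative frequencies. Moreover, $|h|$ is even and

$$h(t)=\pm i\,e^{\mp i\theta/2}e^{-it/2}|h(t)|\qquad\text{for }\pm t\in(0,\pi).$$

For $\omega=2\pi\nu$ with $0<\nu<1$, define

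$$f_+=e^{i\theta/2}e^{i\nu t}h,\qquad f_-=e^{-i\theta/2}e^{i(\nu-1)t}\,\overline h,\qquad g=2\sin\theta\,e^{i(\nu-1/2)t}|h|.$$

Let $u$ be the primitive of $f_++f_-$ that satisfies $u(t+2\pi)=e^{i\omega}u(t)$. The frequencies of $f_+$ are positive and those of $f_-$ are negative, so $\Lambda u=e^{-i\theta}f_++e^{i\theta}f_-$. Substituting the formula for $h$, we get

$$(u',\Lambda u)=(0,g)\ \text{ on }(0,\pi),\qquad(u',\Lambda u)=(g,0)\ \text{ on }(-\pi,0).$$

Put $Z(\omega)=\int_{-\pi}^0g\,dt$. Then $\int_0^\pi g\,dt=\overline{Z(\omega)}$, and $\operatorname{Re}Z>0$ on $[0,2\pi]$. On $I_0$ we have $u=Z/(1-e^{-i\omega})$. After division by this constant,

$$u=e^{ik\omega}\ \text{ on }I_k,\qquad\int_{I_k}\Lambda u\,dt=(1-e^{-i\omega})e^{-i\chi(\omega)}e^{ik\omega},\qquad\chi:=2\arg Z. \tag{15}$$

The function $\chi$ is smooth on $[0,2\pi]$, and $\chi(2\pi-\omega)=-\chi(\omega)$. Also

$$\tan\frac{\chi(\omega)}2=\frac{\int_0^\pi\sin((\frac12-\nu)t)\,|h|\,dt}{\int_0^\pi\cos((\frac12-\nu)t)\,|h|\,dt},$$

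which decreases to $0$ as $\omega$ goes from $0$ to $\pi$. At $\omega=0$ this quotient equals

$$\frac{\int_0^\pi\tan^\gamma(t/2)\,dt}{\int_0^\pi\tan^{\gamma-1}(t/2)\,dt}=\frac{\pi/\cos(\theta/2)}{\pi/\sin(\theta/2)}=\tan\frac\theta2.$$

Hence $\chi(0)=\theta$ and $|\chi|\le\theta$.

Define the continuous symbol $\Pi(e^{i\omega})=(1-e^{i\omega})e^{i\chi(\omega)}$ for $0\le\omega\le2\pi$. Expand a periodic sequence $(y_k)$ in $H$ into its Fourier modes. Use (15) for the nonconstant modes and a constant curve for the constant mode, and take real parts. Then (14) gives $\sum_k\langle Sy_k,(\Pi y)_k\rangle\ge0$ over a period.

Now periodize a finitely supported sequence and let the period tend to infinity. By Parseval's identity the resulting sums are Riemann sums, and we obtain

$$\langle Sy,\Pi y\rangle_{\ell^2(\mathbb Z;H)}\ge0. \tag{16}$$

Since $S$ is Lipschitz and $S0=0$, this extends to every $y\in\ell^2(\mathbb Z;H)$.

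**Step III: factorization.** The function $\chi(\omega)-\gamma(\pi-\omega)$ extends to an odd periodic Lipschitz function. It therefore equals $2\sum_{j\ge1}\beta_j\sin j\omega$ with $\sum|\beta_j|<\infty$. Set

$$V(\zeta)=(1-\zeta)^\gamma\exp\Big(-\sum_{j\ge1}\beta_j\zeta^j\Big),\qquad U=\frac{1-\zeta}V.$$

On the circle, $\arg V=-\chi/2$. Hence $\Pi=UV^*$, and the maximum principle for bounded harmonic functions gives $|\arg V|\le\theta/2$ in the disc. The coefficients of $U$ and $V$ are summable. Those of $1/V$ are square summable, because $\gamma<1/2$.

**Step IV: weights and truncation.** Let $y$ be finitely supported, $v=Sy$ and $j\in\mathbb Z$. The sequence $1_{\ge j}V^*y$ is finitely supported. So $y'=(1/V)^*(1_{\ge j}V^*y)$ lies in $\ell^2$, and $y'_k=y_k$ for $k\ge j$. Applying (16) to $y'$ gives

$$\sum_{k\ge j}\langle(U^*v)_k,(V^*y)_k\rangle\ge0.$$

Multiply by $(1-\rho^2)\rho^{-2j}$ and sum over $j\in\mathbb Z$. Since convolutions commute,

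$$0\le\langle U_\rho^*\hat v,V_\rho^*\hat y\rangle=\langle V_\rho\hat v,U_\rho\hat y\rangle.$$

The map $\hat y\mapsto\hat v$ is Lipschitz on $\ell^2$, so this inequality holds for all $\hat y\in\ell^2$. Finally, $U_\rho$ has a bounded causal inverse. Apply the inequality to $U_\rho^{-1}1_{\le N}U_\rho\hat y$, which agrees with $\hat y$ up to index $N$. The result is (13). □

**Theorem 4.2** *Let Assumption 3.1 hold, and run Algorithm 3.2 with the parameters (10)–(12). Let $R_0$ be the largest distance from a starting point to $z^*$. Then*

$$\|x_k-z^*\|+\|y_k-z^*\|+\|z_k-z^*\|\le CR_0\,\rho^k\quad(k\ge0),\qquad1-\rho\ge\frac{\cos\theta}{2800\,T},$$

*where $C$ depends only on $\theta$, $m$ and $\kappa$.*

*Proof* We begin with estimates on $Q$ and $K$. Let $E=\bigcup_j[\log s_j^-,\log s_j^+]$. This set lies in $[-\log T,0]$ and in a translate of $\Omega_\ell$. Its measure is $mD(\ell)=\log(\kappa/T)$, and

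$$\log Q(\xi)=\int_E\frac{e^x}{\xi+e^x}\,dx. \tag{17}$$

Thus $-\arg Q(ie^t)=\frac\pi2(\varphi*1_E)(t)$. By Lemma 2.3(i) and the maximum principle,

$$|\arg Q(\xi)|\le\frac\pi2-\theta\qquad(\operatorname{Re}\xi\ge0). \tag{18}$$

Formula (17) also shows that $Q$ decreases and $\xi Q(\xi)$ increases on $(0,\infty)$, and that

$$Q(1)\le2,\qquad Q(1/T)\ge\frac{\kappa}{2T}.$$

Since $\lambda\mu=\sigma/\kappa\le1/200$, we get $\eta\ge0.33$.

The number $\varepsilon=1-\rho^2$ solves $\eta(1+Q(\varepsilon))/\varepsilon=\kappa/\sigma$. The left side is decreasing in $\varepsilon$, and at $\sigma/(7T)$ it exceeds $\kappa/\sigma$. Hence

$$1-\rho\ge\frac\varepsilon2\ge\frac{\sigma}{14T},$$

which is the stated bound on $\rho$. As $K$ has positive coefficients and $1-\rho\ge\varepsilon/2$, we also have

$$\lambda\mu|K_\rho(\zeta)|\le\lambda\mu K(\rho)\le4\lambda\mu K(\rho^2)=4\qquad(|\zeta|=1). \tag{19}$$

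On the circle, $\overline{V_\rho}U_\rho=(1-\rho\zeta)e^{-2i\arg V_\rho}$. Together with (11) and (18), this gives

$$|\overline{V_\rho}U_\rho|\le2,\qquad\operatorname{Re}\big(\overline{V_\rho}U_\rho K_\rho\big)\ge\eta\cos\theta. \tag{20}$$

We now turn to the iterates. Translate so that $z^*=0$. For $k\ge0$, put

$$e_k=y_k-x_{k+1},\qquad v_k=r_k-\lambda\mu y_k.$$

Step 2 gives $r_k\in\lambda(A+B)y_k$. Thus $v_k\in Sy_k$, where $S=\lambda(A+B-\mu I)$ satisfies the hypotheses of Lemma 4.1. Moreover, $\|e_k\|\le\sigma\|y_k-z_k\|=\sigma\|e_k-r_k\|$, so

$$\|e_k\|\le\frac\sigma{1-\sigma}\|r_k\|. \tag{21}$$

Restrict all sequences to $k\ge0$. Then (9) becomes $ax^++cr=J$, where $J$ is a polynomial whose coefficients are fixed linear combinations of the starting points. Substituting $r=v+\lambda\mu(x^++e)$ and using (12), we get

$$x^+=f-K_{\rho^2}(v+\lambda\mu e),\qquad f=J/d.$$

The zeros of $d$ have modulus at least $\rho^{-2}$, so $\|\hat f\|_{\ell^2}\le CR_0$. After weighting,

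$$\hat y=-K_\rho\hat v+w,\qquad w=\hat f+(1-\lambda\mu K_\rho)\hat e. \tag{22}$$

Let $\|\cdot\|_N$ be the $\ell^2$ norm over $0\le k\le N$. By causality and (19),

$$\|w\|_N\le\|\hat f\|+5\|\hat e\|_N,\qquad\|\hat r\|_N\le5\|\hat v\|_N+\sigma\|w\|_N.$$

With (21) and $\sigma\le1/200$, these inequalities yield

$$\|w\|_N\le2\|\hat f\|+26\sigma\|\hat v\|_N. \tag{23}$$

The sequence $v'=V_\rho^{-1}1_{\le N}V_\rho\hat v$ lies in $\ell^2$ and agrees with $\hat v$ up to index $N$. From (13), (22), Parseval's identity and (20),

$$0\le\big\langle V_\rho v',\,U_\rho(-K_\rho v'+1_{\le N}w)\big\rangle\le-\eta\cos\theta\,\|v'\|^2+2\|v'\|\,\|w\|_N.$$

Since $\|\hat v\|_N\le\|v'\|$, it follows from (23) that

$$0.33\cos\theta\,\|\hat v\|_N\le4\|\hat f\|+0.26\cos\theta\,\|\hat v\|_N.$$

Hence $\|\hat v\|_N\le CR_0$ for every $N$. By (21)–(23), the sequences $w,\hat y,\hat r,\hat e$ obey bounds of the same form. The identities $x_{k+1}=y_k-e_k$ and $z_k=x_{k+1}+r_k$ finish the proof. □

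### 4.2 Optimality

We show that no other constant coefficients are better by more than a constant factor. The first lemma explains why equal spacing on the logarithmic scale is the right choice in (10).

**Lemma 4.3** *Every product $G$ of the form (8) satisfies*

$$\int_0^P\Psi(G(t))\,dt\le\frac\pi2\,q\,D(P/q).$$

*Proof* On both edges of the strip, the real part of $\frac4\pi\arctan G$ equals $\operatorname{sgn}\operatorname{Re}G$. Thus $\frac4\pi\arctan G=\varphi*h$ on $\mathbb R$, where $h$ is a $P$-periodic step function with values $\pm1$ and $q$ jumps per period. Consequently,

$$\Psi\circ G=-\Phi(\varphi*h),\qquad\Phi(x):=-\arctan\Big(\cot\theta\cos\frac{\pi x}2\Big).$$

The derivative $\Phi'$ is odd and strictly increasing on $[-1,1]$.

For $G_{P/q}$ the jumps are equally spaced, and equality holds in the lemma by Lemma 2.3(i). So it suffices to show that $q$ equally spaced jumps minimize $\int_0^P\Phi(\varphi*h)$ among all $P$-periodic step functions with values $\pm1$ and at most $q$ jumps.

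This class is compact in $L^1$. Let $h$ be a minimizer, and put $b=\varphi*h$ and $f=\varphi*\Phi'(b)$. The function $f$ is real analytic. Also $b\not\equiv0$, since the Fourier transform of $\varphi$ has no zeros. A perturbation $h_1$ of $h$ changes the integral by $\int fh_1+O(\|h_1\|_{L^1}^2)$.

We have $\int fh=\int b\,\Phi'(b)>0$. If $h$ had fewer than $q$ jumps, reversing its sign on a short interval where $fh>0$ would lower the integral. So $h$ has exactly $q$ jumps $\xi_1<\dots<\xi_q$ in a period. Moving one jump at a time gives $f(\xi_j)=0$ for every $j$.

By Lemma 2.4,

$$\operatorname{sc}(f+f')\le\operatorname{sc}(\Phi'(b))=\operatorname{sc}(b)\le q.$$

On the other hand, $(e^tf)'$ changes sign between any two consecutive zeros of $f$, and also at every zero where $f$ keeps its sign. Therefore the $\xi_j$ are the only zeros of $f$ in a period, and $f$ changes sign at each of them.

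Let $\Delta$ be the smallest distance between consecutive jumps, counted cyclically, and set $F=f+f(\cdot+\Delta)$. The numbers $F(\xi_j)=f(\xi_j+\Delta)$ alternate weakly in sign. If $F\not\equiv0$, then $e^tF$ is nonconstant on each $[\xi_j,\xi_{j+1}]$, and so $\operatorname{sc}(F+F')\ge q$.

However, $\Phi'(b)+\Phi'(b(\cdot+\Delta))$ has the same sign as $b+b(\cdot+\Delta)$. Two applications of Lemma 2.4 give

$$\operatorname{sc}(F+F')\le\operatorname{sc}\big(h+h(\cdot+\Delta)\big)<q.$$

The last inequality holds because $h+h(\cdot+\Delta)$ equals $2h$ on the intervals $(\xi_j,\xi_{j+1}-\Delta)$ and vanishes elsewhere, and one of these intervals is empty.

Hence $F\equiv0$. Then $f(\xi_j+\Delta)=0$, so $\xi_{j+1}=\xi_j+\Delta$ for every $j$. □

**Lemma 4.4** *Let $F$ be a real rational function of degree at most $m+1$. Suppose that $F$ is finite and nonzero, with $|\arg F|<\pi-\theta$, on the closed right half-plane including $\infty$. Then, for every $P>0$,*

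$$\log\frac{F(e^{-P})}{F(1)}\le P+mD(P/m)+3D_\infty+\log2.$$

*Proof* Put $\vartheta(\omega)=-\arg F(i\omega)$, an odd continuous function, and $\psi(t)=\max\{\vartheta(e^t)-\pi/2,\,0\}$. The Schwarz integral formula gives

$$\log F(x)-\log F(\infty)=\frac2\pi\int_0^\infty\frac{\omega\,\vartheta(\omega)}{\omega^2+x^2}\,d\omega\qquad(x>0).$$

Thus the quantity to be estimated is $\frac2\pi\int_{\mathbb R}\vartheta(e^t)W(t)\,dt$, where

$$W(t)=\frac1{1+e^{-2(t+P)}}-\frac1{1+e^{-2t}}.$$

We have $0\le W\le1$ and $\int W=P$, and the integral of $W$ outside $[-P,0]$ is at most $\log2$. Since $\psi\le\pi/2$, it follows that

$$\log\frac{F(e^{-P})}{F(1)}\le P+\log2+\frac2\pi\int_{-P}^0\psi(t)\,dt. \tag{24}$$

Write $F=F_1/F_2$ in lowest terms, with real polynomials. For real $\omega$, let

$$M(\omega)=\operatorname{Im}\big(e^{i\theta}F_1(-i\omega)F_2(i\omega)\big)=|F_1(i\omega)F_2(i\omega)|\,\sin(\vartheta(\omega)+\theta).$$

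This is a real polynomial of degree at most $2m+2$, and $M(0)\ne0$. For $\omega>0$, we have $M(\omega)=0$ exactly when $\vartheta(\omega)=-\theta$, and $M(-\omega)=0$ exactly when $\vartheta(\omega)=\theta$.

Call $\omega=e^t$ *active* if $\psi(t)>0$. At an active point,

$$\frac{\cot\theta-\tan\psi(t)}{\cot\theta+\tan\psi(t)}=\Big|\frac{M(\omega)}{M(-\omega)}\Big|=\prod_{M(s)=0}\Big|\frac{\omega-s}{\omega+s}\Big|, \tag{25}$$

where zeros are counted with multiplicity. We now select a list of positive numbers $s$, independent of the active point, such that (25) is at least the product of $\big(\frac{\omega-s}{\omega+s}\big)^2$ over the list.

- A negative zero contributes a factor at least $1$. We select nothing for it.
- For a pair of nonreal conjugate zeros $s,\bar s$, we select $|s|$. The triangle inequality gives the required bound.
- We divide the positive zeros into maximal groups not separated by an active point. From an ordered group $s_1\le\dots\le s_j$, we select those of odd index and the last one. These are at most $j/2+1$ numbers.

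To check the third case, note that all its factors are at most $1$. If $\omega$ lies to the left of the group, the factor of $s_{2i}$ is at least that of $s_{2i-1}$. If $\omega$ lies to the right, it is at least that of $s_{2i+1}$, unless $s_{2i}$ is last and is itself selected.

Between two consecutive groups, $\vartheta$ rises from $-\theta$ to above $\pi/2$ and returns. It therefore takes the value $\theta$ at least twice. So if there are $g$ groups, $M$ has at least $2(g-1)$ negative zeros. Hence the list has at most $\frac12\deg M+1\le m+2$ members.

Write the members as $e^{t_j}$, and add arbitrary points until their number $q$ is the even integer in $\{m+2,m+3\}$. Since

$$\frac{\omega-e^{t_j}}{\omega+e^{t_j}}=\tanh\frac{t-t_j}2,$$

and further factors only lower the modulus, (25) is at least $G(t)^2$, with $G$ as in (8). This means that $\psi\le\Psi\circ G$ at active points. The same inequality is trivial at the other points. By Lemmas 4.3 and 2.3(ii),

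$$\frac2\pi\int_{-P}^0\psi\,dt\le qD(P/q)\le mD(P/m)+3D_\infty.$$

Inserting this in (24) proves the lemma. □

**Theorem 4.5** *Let $0<\theta<\pi/2$, $m\ge1$ and $\kappa>1$. For every choice of the constant parameters in Algorithm 3.2, the worst-case factor $\varrho$ satisfies*

$$1-\varrho\le\frac{32\cot^6(\theta/2)}{T\sin\theta}.$$

*This remains true if the worst case is taken only over $H=\mathbb C$, $A=0$ and $Bz=sz$, with $s\in\mu+\Sigma_\theta$ and $|s|\le L$.*

*Proof* These problems satisfy Assumption 3.1 by Lemma 2.2. Let $\varrho$ be the worst-case factor over them. We may assume $\varrho<1$. We may also assume $\kappa\ge4$, since otherwise $T<4$ and the claim is trivial.

For these problems, $r_k=\nu z_k$ and $x_{k+1}=(1-\nu)z_k$, where $\nu=\lambda s(1-\lambda s)$. Call such a number $\nu$ *admissible*. By (9), each root $\zeta$ of

$$(1-\nu)a(\zeta)+\nu c(\zeta)=0$$

is nonzero and gives an orbit $z_k=\zeta^{-k}$. So there is no root in the disc $|\zeta|<1/\varrho$, and in particular $c(1)\ne0$. The real rational function $R=a/(a-c)$ therefore omits all admissible values in that disc. Its degree is at most $m+1$, and

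$$R(1)=0,\qquad R(0)=\infty.$$

Put

$$\nu_0=\lambda\mu(1-\lambda\mu),\qquad c_0=1-2\lambda\mu\ge\frac12,\qquad C_0=\frac8{\lambda L\sin\theta}.$$

The value $\nu_0$ is admissible. We claim that so is every $\nu$ with $1/(\nu-\nu_0)\in C_0+\Sigma_\theta$.

Choose a root $u$ of $u(c_0-u)=\nu-\nu_0$ with $|u|\le|c_0-u|$. Then $|c_0-u|\ge1/4$ and $|u|\le4/C_0\le\lambda L/2$. Moreover,

$$\frac1u=\frac{c_0}{\nu-\nu_0}-\frac1{c_0-u}.$$

The first term on the right lies in $\Sigma_\theta$, at distance at least $c_0C_0\sin\theta\ge4$ from its boundary. The second has modulus at most $4$. Hence $u\in\Sigma_\theta$. The number $s=\mu+u/\lambda$ satisfies $|s|\le L$ and $\lambda s(1-\lambda s)=\nu$, which proves the claim.

It follows that $F_0=C_0-1/(R-\nu_0)$ is holomorphic in $|\zeta|<1/\varrho$ and omits $-\Sigma_\theta$ there. Also

$$\frac{F_0(1)}{F_0(0)}=1+\frac1{\nu_0C_0}\ge\frac{\kappa\sin\theta}8.$$

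Fix $\rho'\in(\varrho,1)$, and apply Lemma 4.4 with

$$F(w)=F_0\Big(\frac{1-w}{\rho'(1+w)}\Big),\qquad P=\log\frac{1+\rho'}{1-\rho'}.$$

Using (5), we obtain

$$m\ell+mD(\ell)\le P+mD(P/m)+C_1,\qquad C_1=\log\frac{16\cot^6(\theta/2)}{\sin\theta}>0.$$

Since $D$ is increasing, this forces $m\ell\le P+C_1$. Thus $T\le2e^{C_1}/(1-\rho')$. Letting $\rho'\downarrow\varrho$ completes the proof. □

Theorems 4.2 and 4.5 together prove (4).

### 4.3 The number of inertial terms

**Corollary 4.6** *Fix $\theta\in(0,\pi/2)$, and let $\tau_m(\kappa)=1/(1-\varrho_m(\kappa,\theta))$. In (ii) and (iii), let $\kappa\to\infty$ and $m=m(\kappa)$.*

(i) *If $m\log m\le\frac12\log\kappa$, then $\tau_m(\kappa)$ lies between two positive multiples of $\kappa\tan^{2m}(\theta/2)$, with constants depending only on $\theta$.*

(ii) *If $m/\log\kappa\to\beta\in[0,\infty]$, then $\tau_m(\kappa)=\kappa^{e(\beta)+o(1)}$. Here $e(0)=1$ and $e(\infty)=1/p$. For $0<\beta<\infty$, we have $e(\beta)=\beta\ell_\beta\in(1/p,1)$, where $\ell_\beta+D(\ell_\beta)=1/\beta$.*

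(iii) *The ratio $\tau_m(\kappa)/\kappa^{1/p}$ is always bounded away from zero. It is bounded above if and only if*

$$m\ge\frac{\log\kappa\,\big(\log\log\kappa-O(1)\big)}{2\pi(\pi-\theta)}.$$

*Proof* By (4), we may replace $\tau_m(\kappa)$ by $T$.

(i) We have $T=\kappa e^{-mD(\ell)}$. Since $D(\ell)<\ell$, we also have $\ell\ge\log\kappa/(2m)\ge\log m$. Lemma 2.3(ii) then gives $0\le m(D_\infty-D(\ell))\le C_\theta$.

(ii) This follows from $\log T/\log\kappa=\ell/(\ell+D(\ell))$ and Lemma 2.3.

(iii) Put $\epsilon(\ell)=p-1-D(\ell)/\ell$. This function is positive and continuous, and it tends to $p-1$ at infinity. From (5),

$$\log\frac{T^p}\kappa=\frac{\epsilon(\ell)\log\kappa}{1+D(\ell)/\ell},\qquad\frac m{\log\kappa}=\frac1{p\ell}+\frac{\epsilon(\ell)}{p(\ell+D(\ell))}.$$

The first quantity is positive. By Lemma 2.3(iii), it is bounded exactly when $\pi^2/\ell\ge\log\log\kappa-O(1)$. The same lemma shows that the last term in the second identity is bounded on $(0,\infty)$. Since $p\pi^2=2\pi(\pi-\theta)$, the claim follows. □

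**Remark 4.7** By Remark 3.3 and Theorem 4.5, the rule (3) with constant parameters and $\lambda\le1/L$ needs at least order $\kappa$ iterations per digit in the worst case. This holds for every fixed $\theta>0$, however small.

## 5 Examples

The values below come from the formulas above; no computer experiments are reported.

**Example 5.1** Replace Assumption 3.1(ii) by the condition that $A+B-\mu I$ is $n$-cyclically monotone, with $n\ge3$. By Lemma 2.2, this class lies in the sectorial class with $\theta=\pi/n$, and it contains the problems used in Theorem 4.5. So (4) and Corollary 4.6 hold for it as well. Table 1 lists three cases.

**Table 1** Order of the optimal number of iterations per digit

| $n$ | When $m\log m\le\frac12\log\kappa$ | Best order | Terms needed for the best order, to leading order |
|---|---|---|---|
| 3 | $\kappa/3^m$ | $\kappa^{3/4}$ | $\frac{3}{4\pi^2}\log\kappa\,\log\log\kappa$ |
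| 4 | $\kappa/(3+2\sqrt2)^m$ | $\kappa^{2/3}$ | $\frac{2}{3\pi^2}\log\kappa\,\log\log\kappa$ |
| 6 | $\kappa/(7+4\sqrt3)^m$ | $\kappa^{3/5}$ | $\frac{3}{5\pi^2}\log\kappa\,\log\log\kappa$ |

**Example 5.2** Let $A=\partial f$, with $f$ proper, convex and lower semicontinuous, and let

$$Bx=\mu x+M^*F(Mx).$$

Here $M\ne0$ is a bounded linear map into a Hilbert space, and $F$ is $\mu_0$-strongly monotone and $L_0$-Lipschitz, with $0<\mu_0<L_0$. Operators of this form occur in network equilibria with asymmetric link costs and in discretized quasilinear elliptic problems.

For a Lipschitz map $u$, put $w=Mu$ and $g=F(w)$. The complex inner product of $\partial_1g+i\partial_2g$ with $\partial_1w+i\partial_2w$ has real part at least $\mu_0\|\nabla w\|^2$ and modulus at most $L_0\|\nabla w\|^2$. Hence $M^*FM$ satisfies (7) with $\cos\theta=\mu_0/L_0$. By Lemma 2.2, $\partial f$ satisfies (7) for every positive angle. Since $M^*FM$ is Lipschitz, the two inequalities can be added.

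Thus Assumption 3.1 holds with $L=\mu+L_0\|M\|^2$. The angle does not depend on $M$, $f$ or $\mu$, while $\kappa$ can be arbitrarily large. In the regime of Corollary 4.6(i), the gain per inertial term is

$$\cot^2\frac\theta2=\frac{L_0+\mu_0}{L_0-\mu_0}.$$

## 6 Conclusion

For inclusions in which $A+B-\mu I$ is $\theta$-sectorial, we found the best linear rate of forward-backward-forward splitting with any given number of constant inertial and correction terms, up to a factor depending only on $\theta$. The gain is at first geometric in the number of terms, and it saturates at order $\log\kappa\,\log\log\kappa$ terms. Nonlinear set-valued problems in Hilbert space are, up to this factor, no harder than linear problems in the plane.

Our coefficients require $L$, $\mu$ and $\theta$, and the lower bound does not cover coefficients or stepsizes that vary with $k$. We leave open whether a bounded number of terms with varying coefficients can reach the order $\kappa^{1/p}$ on nonlinear problems.
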